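\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\EL}{\operatorname{EL}}
\newcommand{\HL}{\operatorname{HL}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sharp Bounds for the Local Modified Half-Region Depth under the Quantile Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local depth signals a group of observations by a peak. The local modified half-region depth of \citet{agostinelli2015} depends on a threshold $\tau$, which is set to the quantile of order $\alpha$ of the sup norm distance between two curves, with $\alpha$ between $5\%$ and $30\%$. We determine how high a peak this rule guarantees.

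Over all laws of continuous curves on an interval, the infimum of the maximal depth is exactly $\frac12\sqrt{(2\alpha-1)_+}$. It is therefore zero on the whole recommended range. For curves recorded at $p$ time points we find the infimum up to absolute constants, uniformly in $p$ and $\alpha$. For fixed $\alpha$ its order is $p^{-1/2}$ below the median, $p^{-1/4}$ at the median, and $1$ above it. We also prove a centerpoint theorem. The best constant by which the probability of a sup norm ball of radius $\tau$ in $\R^p$ bounds the maximal depth from below is $1/b_p$, up to an error exponentially small in $p$. Here $b_p\sim\sqrt{\pi p/2}$ is the mean waiting time in the birthday problem.
\end{abstract}

\section{Introduction}
\label{SecIntroduction}

A depth function ranks the points of a space by their centrality with respect to a distribution. For functional data, two simple choices are the half-region depth and the modified half-region depth of \citet{lopez2011}. The first counts the curves lying entirely on one side of a given curve, and the second measures the time they spend on each side. Both are designed for a population with one center. Local depths \citep{agostinelli2011,francisci2023} use only the observations near the point to be ranked, so that each group in the population can produce its own peak.

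\citet{agostinelli2015} localized both half-region depths by means of a threshold $\tau$. The theorems of that paper concern the unmodified version, while its data analyses use the local modified half-region depth. The threshold is a quantile of the sup norm distances between pairs of curves, and orders $\alpha$ from $5\%$ to $30\%$ are recommended on empirical grounds. We call this choice the \textit{quantile rule}. Under the rule, some ball of radius $\tau$ has probability at least $\alpha$. Since the global modified depth has a peak of height at least $1/2$ in every dimension, one might hope for a theorem giving the local version a peak of height about $\alpha/2$. We ask how much of this is true.

Distribution-free bounds on the maximal depth are known as centerpoint theorems. For the halfspace depth in $\R^p$ the sharp constant is $1/(p+1)$ \citep{rado1946}. For a depth built from the translates of a convex body, \citet{molchanov2026} show that it is the reciprocal of a Helly number, which gives $1/2$ for cubes of any dimension. In function spaces, \citet{kuelbs2015} show that the half-region depth can vanish identically. The modified half-region depth is free from this defect and is maximized by the pointwise median \citep{chakraborty2014}. We know of no earlier bound for its local version. Cutting a cube into its orthants gives only $2^{-p-1}\alpha$.

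We show that the answer changes at $\alpha=1/2$. For continuous curves the best guarantee is exactly $\frac12\sqrt{(2\alpha-1)_+}$. This affects the ranks as well as the depth values. If $\alpha<1/2$, an isolated group of arbitrarily small weight can carry the highest peak. If $\alpha\ge1/2$ and the marginal distributions are continuous, no isolated minority can. In $\R^p$ we determine the guarantee up to absolute constants for all $p$ and $\alpha$, and the median has its own exponent, $1/4$.

Several of our tools come from extremal graph theory, whose use for inequalities on independent random vectors goes back to \citet{katona1969}; see \citet{alon1995} for related inequalities on distances. The lower bound for curves adapts the proof of the theorem of \citet{mantel1907} by deletion of vertices of small degree. We combine it with the majority argument familiar from robust aggregation \citep{nemirovsky1983}. The analysis near $\alpha=1/2$ follows the stability method of \citet{simonovits1968} and uses common neighbours of a random set, as in dependent random choice \citep{fox2011}.

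Section \ref{SecDepth} fixes the notation and Section \ref{SecBounds} states the results. The extremal distributions are described in Section \ref{SecExamples}, and Section \ref{SecConclusions} discusses the scope of the bounds. The Appendix contains the proofs.

\section{Local Modified Half-Region Depth}
\label{SecDepth}

We treat two settings together. In the functional case, $T$ is a compact interval of positive length and $\lambda$ is normalized Lebesgue measure. In the finite dimensional case, $T=\{1,\dots,p\}$ and $\lambda$ is uniform, so that $C(T)=\R^p$. We write $\|\cdot\|$ for the sup norm and $B(y,\tau)$ for the closed ball. Measures on $C(T)$ are finite Borel measures, and $|\mu|$ is the total mass of $\mu$. The marginals of $\mu$ are its images under $x\mapsto x(t)$. As in the quantile rule, the threshold is constant in $t$.

\begin{definition}[Local Modified Half-Region Depth, \citealt{agostinelli2015}]
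For $y\in C(T)$ and $\tau>0$ let
\begin{align*}
\EL(y;\mu,\tau)&=\int_{B(y,\tau)}\lambda\bigl(t: x(t)\ge y(t)\bigr)\,\mu(dx),\\
\HL(y;\mu,\tau)&=\int_{B(y,\tau)}\lambda\bigl(t: x(t)\le y(t)\bigr)\,\mu(dx).
\end{align*}
The depth of $y$ is $ld_{MHR}(y;\mu,\tau)=\min\bigl(\EL(y;\mu,\tau),\HL(y;\mu,\tau)\bigr)$.
\end{definition}

An empirical measure $\mu$ gives the sample version. The depth is increasing and positively homogeneous in $\mu$. Moreover,
\begin{equation}
\label{EquSum}
\EL(y;\mu,\tau)+\HL(y;\mu,\tau)\ge\mu(B(y,\tau)),
\end{equation}
with equality when the marginals are continuous, that is, have no atoms. The maximal depth and the mass of close pairs are
\begin{align*}
\Delta(\mu,\tau)&=\sup_{y\in C(T)}ld_{MHR}(y;\mu,\tau),\\
K(\mu,\tau)&=(\mu\otimes\mu)\{(x,x'):\|x-x'\|\le\tau\}.
\end{align*}

\begin{definition}[Guaranteed Depth]
For $0<\alpha<1$ and a probability law $P$, the quantile rule selects $\tau_\alpha(P)=\min\{\tau\ge0:K(P,\tau)\ge\alpha\}$. The depth guaranteed by the rule is
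\begin{equation*}
\inf\bigl\{\Delta(P,\tau_\alpha(P)):\ \tau_\alpha(P)>0\bigr\}.
\end{equation*}
We denote it by $g(\alpha)$ in the functional case and by $g_p(\alpha)$ in $\R^p$.
\end{definition}

For the unmodified local half-region depth the corresponding infimum in the functional case is zero for every $\alpha$. Indeed, if two independent trajectories cross almost surely, even the global half-region depth vanishes identically \citep[Proposition 2 of the arXiv version]{kuelbs2015}. We therefore consider only the modified version.

\section{Bounds on the Maximal Local Depth}
\label{SecBounds}

\subsection{The functional case}

For continuous curves the guaranteed depth has a closed form.

\begin{theorem}
\label{TeoFunctional}
\begin{enumerate}
\item[i.] In both settings, every law $P$ and every $\tau>0$ satisfy
\begin{equation*}
\Delta(P,\tau)\ge\tfrac12\sqrt{(2K(P,\tau)-1)_+}\ .
\end{equation*}
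\item[ii.] For every $\alpha\in(0,1)$,
\begin{equation*}
g(\alpha)=\tfrac12\sqrt{(2\alpha-1)_+}\ .
\end{equation*}
The infimum is the same over laws with bounded support, infinitely differentiable trajectories and absolutely continuous marginals.
\end{enumerate}
\end{theorem}

The next proposition turns this into a statement on ranks. Let $P=(1-w)P_0+wP_1$, with $0<w<1/2$, have continuous marginals, and put $\tau=\tau_\alpha(P)$. We call $P_1$ an \textit{isolated minority} if the supports of $P_0$ and $P_1$ are more than $2\tau$ apart. No ball of radius $\tau$ then meets both supports, and the two groups produce peaks of heights
\begin{equation*}
\Delta_0=(1-w)\Delta(P_0,\tau),\qquad \Delta_1=w\,\Delta(P_1,\tau).
\end{equation*}

\begin{proposition}
\label{PropMinority}
In the functional case, let $0<w<1/2$ and $\alpha_w=\frac12-w+2w^2$.
\begin{enumerate}
\item[i.] If $\alpha>\alpha_w$, then $\Delta_0>\Delta_1$ for every mixture with continuous marginals and an isolated minority of weight $w$.
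\item[ii.] If $w^2<\alpha<\alpha_w$, there are such mixtures with $\Delta_1>\Delta_0$, and their two supports can be arbitrarily far apart relative to $\tau$.
\end{enumerate}
\end{proposition}

Since $\alpha_w<1/2$, the first case covers every $w$ when $\alpha\ge1/2$. When $\alpha<1/2$, the second case covers all sufficiently small $w$.

\subsection{The finite dimensional case}

We first ask how much depth is forced by the mass of a single ball. Put
\begin{equation*}
a_m=\prod_{i=0}^{m-1}\Bigl(1-\frac ip\Bigr),\qquad b_p=\sum_{m=0}^p a_m ,
\end{equation*}
with $a_0=1$. Thus $b_p$ is the expected number of uniform draws from $p$ objects up to the first repetition. It is known that $b_p=\sqrt{\pi p/2}+2/3+O(p^{-1/2})$; see \citet{flajolet1995}, where $b_p-1$ is Ramanujan's $Q$-function.

\begin{theorem}
\label{TeoCenterpoint}
Let $p\ge1$ and $\tau>0$.
\begin{enumerate}
\item[i.] For every law $P$ on $\R^p$ and every $z\in\R^p$,
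\begin{equation*}
\Delta(P,\tau)\ge\frac{P(B(z,\tau))}{b_p+e^{-(p-2)/8}}\ .
\end{equation*}
\item[ii.] For every $r\in(1/2,1]$ there is an absolutely continuous law $P$ with $P(B(0,r\tau))=1$ and $\Delta(P,\tau)\le1/b_p$.
\end{enumerate}
\end{theorem}

The restriction $r>1/2$ is needed. The pointwise median of a law carried by a ball of radius $\tau/2$ has depth at least $1/2$. Any enlargement of this radius thus lowers the guarantee from $1/2$ to about $\sqrt{2/(\pi p)}$ or less.

Our last theorem describes the quantile rule in every dimension.

\begin{theorem}
\label{TeoPhase}
There are absolute constants $c,C>0$ such that, for all $p\ge1$ and $\alpha\in(0,1)$, we have $c\,G_p(\alpha)\le g_p(\alpha)\le C\,G_p(\alpha)$, where
\begin{equation*}
G_p(\alpha)=\sqrt{(2\alpha-1)_+}+\frac{\alpha}{\sqrt{p\,(1-2\alpha)_++\sqrt p}}\ .
\end{equation*}
\end{theorem}

On the recommended range, $g_p(\alpha)$ has order $p^{-1/2}$. It has order $p^{-1/4}$ in the window $|\alpha-1/2|=O(p^{-1/2})$, and order $\sqrt{2\alpha-1}$ to the right of this window.

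\section{Examples}
\label{SecExamples}

In both examples $\tau=1$, and a curve stays near a base level except for a few spikes at random times. A candidate center that follows the base level for long loses most curves from its ball, because one spike is enough to exclude a curve. A candidate that avoids the base level has the curves almost always on the same side.

\subsection{One group with spikes}
\label{SecOne}

Let $S\subseteq\{1,\dots,p\}$ be a random set with $\Pr(|S|=k)=a_k/b_p$, uniformly distributed given its size. Let $V_1,\dots,V_p$ be uniform on $(1/2,r)$, independent of each other and of $S$. Put
\begin{equation*}
X(j)=V_j\quad(j\in S),\qquad X(j)=-V_j\quad(j\notin S).
\end{equation*}
This is the law in Theorem \ref{TeoCenterpoint}.ii. The weights $a_k$ make the gain from following the base level at one more time point cancel the loss exactly.

The wind speed and power consumption curves in \citet{agostinelli2015} have $p=96$ and $p=1440$ time points, and $b_{96}\approx12.96$, $b_{1440}\approx48.23$. Give weight $1-w$ to the law above, and weight $w$ to a distant group of radius $1/2$. The second group has the higher peak as soon as $w>2/(b_p+2)$. On these two grids, weights of $14\%$ and $4\%$ suffice, although the radii of the two groups can be arbitrarily close.

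\subsection{Two groups with opposite spikes}
\label{SecTwo}

Fix $0\le s\le1/2$ and a real number $0<k\le\sqrt p$. With probability $2s$ a curve is \textit{regular}, and we put $S=\emptyset$. Otherwise it is \textit{spiked}, and $S$ contains each index independently with probability $q=k/p$. Independently, let $\sigma$ be a fair sign and let $U$ be uniform on $(-1/16,1/16)^p$. Denote by $P_{s,k}$ the law of
\begin{equation*}
X(j)=\sigma\Bigl(\tfrac98\,\ind(j\in S)-\tfrac14\,\ind(j\notin S)+U(j)\Bigr),\qquad j=1,\dots,p .
\end{equation*}
The lower group, $\sigma=1$, has upward spikes, and the upper group has downward spikes. Curves from different groups are close unless two spikes coincide. When $1\ll k\ll\sqrt p$, this makes almost half of all pairs close at almost no cost in depth.

\begin{proposition}
\label{PropTwo}
We have $K(P_{1/2,k},1)=1$ and, for $s<1/2$,
\begin{equation*}
K(P_{s,k},1)>\frac12\Bigl(1-\frac{k^2}{p}\Bigr)+2s^2 .
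\end{equation*}
For all $0\le s\le1/2$,
\begin{equation*}
\Delta(P_{s,k},1)\le s+\sqrt{s/k}+2/k .
\end{equation*}
\end{proposition}

\section{Concluding remarks}
\label{SecConclusions}

The quantile rule gives a distribution-free and dimension-free bound on the maximal local modified half-region depth exactly when its order exceeds $1/2$. Such orders are not very local: an equal mixture of two groups more than $\tau$ apart has at most half of its pairs close. In this sense the rule cannot provide both locality and a dimension-free guarantee.

These are worst case statements. Each fixed law has positive maximal depth, since some ball of radius $\tau/2$ has positive mass, and the results do not contradict the good behaviour reported on particular data sets. The lower bounds apply to empirical laws, with the supremum taken over all curves and not only over the observed ones. We have not determined the best constants in Theorem \ref{TeoPhase}.

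\appendix

\section*{Appendix}

Section \ref{SecAux} collects general lemmas, Section \ref{SecCritical} treats laws in which about half of the pairs are close, and Section \ref{SecProofs} proves the results of the main text. By scaling we take $\tau=1$ and drop it from the notation. Two points are \textit{close}, or \textit{neighbours}, if their distance is at most $1$. We abbreviate $\lambda(t:x(t)\le y(t))$ to $\lambda(x\le y)$.

\section{Auxiliary results}
\label{SecAux}

The first three lemmas hold in both settings.

\begin{lemma}
\label{LemSlide}
Let $\nu\le\mu$, and suppose that $\nu$-almost every $x$ is close to both $l$ and $u$. Then
\begin{equation*}
\Delta(\mu)\ge\min\bigl(|\nu|/2,\ \EL(l;\nu),\ \HL(u;\nu)\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Call the minimum $c$ and put $y_\theta=(1-\theta)l+\theta u$ for $\theta\in[0,1]$. Each ball $B(y_\theta)$ carries $\nu$. By Fatou's lemma the sets $\{\theta:\EL(y_\theta;\nu)\ge c\}$ and $\{\theta:\HL(y_\theta;\nu)\ge c\}$ are closed. They contain $0$ and $1$ respectively, and they cover $[0,1]$ by (\ref{EquSum}). Hence they intersect.
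\end{proof}

The \textit{median} of $\nu\ne0$ is the function $y_\nu(t)=\min\{z:\nu(x:x(t)\le z)\ge|\nu|/2\}$.

\begin{lemma}
\label{LemMedian}
If $\nu(B(x))>|\nu|/2$, then $\|x-y_\nu\|\le1$. If $\nu$ has compact support, then $y_\nu\in C(T)$.
\end{lemma}

\begin{proof}
For each $t$, the sets $\{x':x'(t)\le y_\nu(t)\}$ and $\{x':x'(t)\ge y_\nu(t)\}$ have mass at least $|\nu|/2$, so both meet $B(x)$. This gives the first claim. The curves of a compact set have a common modulus of continuity, and the median inherits it.
\end{proof}

\begin{lemma}
\label{LemCore}
For every $\mu$ and every real $\beta$ there is $\nu\le\mu$ such that
\begin{equation*}
K(\nu)-\beta|\nu|^2\ge K(\mu)-\beta|\mu|^2
\end{equation*}
and $\nu(B(x))\ge\beta|\nu|$ for $\nu$-almost every $x$.
\end{lemma}

\begin{proof}
Consider the quadratic form
\begin{equation*}
\Phi(f)=\iint\bigl(\ind(\|x-x'\|\le1)-\beta\bigr)f(x)f(x')\,\mu(dx)\mu(dx')
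\end{equation*}
on the weakly sequentially compact set $\{0\le f\le1\}\subset L^2(\mu)$. Its kernel defines a compact operator, so $\Phi$ is weakly sequentially continuous and has a maximizer $f$. Put $\nu=f\mu$. The first claim is $\Phi(f)\ge\Phi(1)$.

Let $D=\{x:\nu(B(x))<\beta|\nu|\}$. The derivative of $\theta\mapsto\Phi(f(1-\theta\ind_D))$ at $0$ is $2\int_D(\beta|\nu|-\nu(B(x)))\,\nu(dx)$. It cannot be positive, so $\nu(D)=0$.
\end{proof}

The next two lemmas calibrate a finite dimensional example to the quantile rule and turn it into a law of smooth curves.

\begin{lemma}
\label{LemCalibrate}
Let $P$ be an absolutely continuous law on $\R^p$ with bounded support and $K(P)>\alpha>0$. For every $\varepsilon>0$ there is an absolutely continuous law $P'$ with bounded support such that $K(P')=\alpha$, $\tau_\alpha(P')=1$ and $\Delta(P')\le\Delta(P)+\varepsilon$.
\end{lemma}

\begin{proof}
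Let $Q$ be uniform on $[-L,L]^p$, where $1/L<\min(\alpha,\varepsilon)$. Every unit ball has $Q$-mass at most $1/L$, so $K(Q)<\alpha$. By continuity, $P'=(1-\theta)P+\theta Q$ has $K(P')=\alpha$ for some $\theta\in(0,1)$. Two independent points from $Q$ have distance in $(\tau',1)$ with positive probability for every $\tau'<1$, whence $\tau_\alpha(P')=1$. The component $Q$ adds at most $1/L$ to $\EL$ and to $\HL$.
\end{proof}

\begin{lemma}
\label{LemEmbed}
Let $T$ be an interval and $0<\varepsilon<1$. There is a linear isometry $J:\R^p\to C(T)$ whose values are infinitely differentiable functions, such that for every absolutely continuous law $P$ the image $JP$ has absolutely continuous marginals and $\Delta(JP)\le\Delta(P)+\varepsilon$.
\end{lemma}

\begin{proof}
Take disjoint closed intervals $T_1,\dots,T_p\subset T$ of measure $(1-\varepsilon)/p$, and smooth functions $\phi_j\ge0$ with $\sum_j\phi_j=1$ and $\phi_j=1$ on $T_j$. Then $Jx=\sum_jx(j)\phi_j$ is an isometry. Each $x\mapsto Jx(t)$ is a nonzero linear form, so the marginals are absolutely continuous.

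Given $y\in C(T)$, let $l(j)$ and $u(j)$ be its minimum and maximum on $T_j$. Let $\nu$ be the restriction of $P$ to $\{x:\|Jx-y\|\le1\}$. Every point of this set is close to $l$ and to $u$, and
\begin{equation*}
\EL(y;JP)\le\EL(l;\nu)+\varepsilon,\qquad \HL(y;JP)\le\HL(u;\nu)+\varepsilon .
\end{equation*}
The equality case of (\ref{EquSum}) gives $ld_{MHR}(y;JP)\le|\nu|/2$. Now apply Lemma \ref{LemSlide}.
\end{proof}

\section{Laws near the critical order}
\label{SecCritical}

Suppose that the depth is small although every point is close to nearly half of the mass. We first show that there are two large groups with almost all cross pairs close. It is essential that the error below is bounded in terms of $\gamma$ alone, without a term of order $\Delta(P)$.

\begin{lemma}
\label{LemStability}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $P$ be a law on $\R^p$ with $\Delta(P)\le\varepsilon_0$, and suppose that $P(B(x))\ge1/2-\gamma$ for $P$-almost every $x$, where $0<\gamma\le\varepsilon_0$. Then there are Borel sets $F_1,F_2$ of probability at least $1/3$ such that
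\begin{equation*}
(P\otimes P)\{(x,x')\in F_1\times F_2:\|x-x'\|>1\}\le4\gamma .
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to take any sequence of triples $(p,P,\gamma)$ that satisfy the assumption on balls, with $\gamma\to0$ and $\delta=\Delta(P)\to0$, and to prove that the conclusion eventually holds. All terms $o(1)$ refer to this sequence. We work inside the set $\Omega=\{x:P(B(x))\ge1/2-\gamma\}$, which has probability one. We write $X$ for a vector with law $P$.

\smallskip
\textit{Step 1: a lower and an upper group.} Let $A_1^0=\{x\in\Omega:\HL(x;P)\le\delta\}$ and $A_2^0=\Omega\setminus A_1^0$. On $A_2^0$ we have $\EL(x;P)\le\delta$. Since $\lambda(x\le x')+\lambda(x'\le x)\ge1$, the close pairs in $A_i^0\times A_i^0$ have mass at most $2\delta P(A_i^0)$. As $K(P)\ge1/2-\gamma$, the close pairs in $A_1^0\times A_2^0$ have mass at least $1/4-o(1)$. Because $P(A_1^0)P(A_2^0)\le1/4$, the following statements hold with $A_i=A_i^0$:
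\begin{enumerate}
\item[(a)] $P(A_i)=1/2+o(1)$ for $i=1,2$;
\item[(b)] the pairs in $A_1\times A_2$ that are not close have mass $o(1)$;
\item[(c)] $\int_{A_1}\int_{A_2}\lambda(x'\le x)\,P(dx')P(dx)=o(1)$.
\end{enumerate}
In (c), the close pairs contribute at most $\delta$ and the others are covered by (b).

Now define
\begin{equation*}
A_1=\{x\in\Omega:P(B(x)\cap A_2^0)\ge P(B(x)\cap A_1^0)\},\qquad A_2=\Omega\setminus A_1 .
\end{equation*}
A point changes group only if its neighbours in its old group have mass at least $1/4-\gamma/2$. By Markov's inequality such points have mass $o(1)$. So (a)--(c) hold for the new groups, and in addition
\begin{enumerate}
\item[(d)] $P(B(x)\cap A_{3-i})\ge1/4-o(1)$, uniformly over all $x\in A_i$.
\end{enumerate}

\textit{Step 2: sets of diameter two.} We claim that, uniformly over Borel sets $W\subseteq\Omega$ of diameter at most $2$,
\begin{equation}
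\label{EquDiameter}
\min\bigl(P(W\cap A_1),P(W\cap A_2)\bigr)=o(1).
\end{equation}
For nonempty $W$, put $l_j=\sup_{x\in W}x(j)-1$ and $u_j=\inf_{x\in W}x(j)+1$, so that $l_j\le u_j$. Let $y(j)$ be the point of $[l_j,u_j]$ nearest to the median $y_P(j)$. Then $W\subseteq B(y)$.

For $x\in W$ we have $\Pr(X(j)\ge x(j)-1)\ge1/2-\gamma$, and hence $\Pr(X(j)\ge l_j)\ge1/2-\gamma$. Since $y(j)\le\max(l_j,y_P(j))$, it follows that $\Pr(X(j)\ge y(j))\ge1/2-\gamma$. In the same way, $\Pr(X(j)\le y(j))\ge1/2-\gamma$.

Put $v_j=\Pr(X\in A_1,\ X(j)>y(j))$ and $\kappa=\gamma+|P(A_1)-1/2|$. Then $\Pr(X\in A_2,\ X(j)\le y(j))\ge v_j-\kappa$. The integral in (c) is therefore at least $p^{-1}\sum_jv_j(v_j-\kappa)$. By the Cauchy--Schwarz inequality $p^{-1}\sum_jv_j=o(1)$, uniformly in $W$. Thus
\begin{equation*}
\HL(y;P)\ge P(W\cap A_1)-o(1).
\end{equation*}
Symmetrically, $\EL(y;P)\ge P(W\cap A_2)-o(1)$. The depth of $y$ is at most $\delta$, which proves (\ref{EquDiameter}).

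\smallskip
\textit{Step 3: few neighbours within a group.} For $x\in A_i$ define
\begin{equation*}
d(x)=P(A_i\cap B(x)),\qquad h(x)=P(A_{3-i}\setminus B(x)).
\end{equation*}
Let $\rho_i$ be a quantile of order $9/10$ of $h$ under $P(\cdot\mid A_i)$, and let $\rho=\max(\rho_1,\rho_2)$. Put
\begin{equation*}
F_i=\{x\in A_i:h(x)\le\rho\},\qquad H_i=\{x\in A_i:h(x)\le1/5\}.
\end{equation*}
Then $P(F_i)\ge9/20-o(1)$, and the pairs in $F_1\times F_2$ that are not close have mass at most $\rho$. It remains to prove that eventually $\rho\le4\gamma$, and we may assume $\rho>0$.

By (a) and (b), $\rho=o(1)$ and $P(A_i\setminus H_i)=o(1)$. Eventually $F_i\subseteq H_i$, and any two points of $H_i$ have a common neighbour, so that $H_i$ has diameter at most $2$. We show that $D_i=\{x\in H_i:d(x)\ge\rho/4\}$ has probability $o(1)$. By symmetry take $i=1$.

Let $\Pi$ be a Poisson process on $A_1$ with intensity measure $P/\rho$, and consider the random set
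\begin{equation*}
W=\{x\in D_1:\Pi\cap B(x)\ne\emptyset\}\cup\{x'\in F_2:\Pi\subseteq B(x')\}.
\end{equation*}
A point of the first part and a point of the second have a common neighbour in $\Pi$. Hence $W$ has diameter at most $2$. For $x\in D_1$ and $x'\in F_2$, let $n(x,x')=P(A_1\cap B(x)\cap B(x'))\le d(x)$. Independence on disjoint sets and concavity of $z\mapsto1-e^{-z}$ give
\begin{equation*}
\Pr(x,x'\in W)=e^{-h(x')/\rho}\bigl(1-e^{-n(x,x')/\rho}\bigr)\ge c_1\frac{n(x,x')}{d(x)},
\end{equation*}
where $c_1=e^{-1}(1-e^{-1/4})$. By (d), eventually every $z\in A_1$ satisfies $P(B(z)\cap F_2)\ge1/4-1/20-o(1)\ge1/6$. Therefore
\begin{equation*}
\int_{F_2}n(x,x')\,P(dx')=\int_{A_1\cap B(x)}P(B(z)\cap F_2)\,P(dz)\ge\frac{d(x)}6 .
\end{equation*}
It follows that $\E[P(W\cap A_1)P(W\cap A_2)]\ge c_1P(D_1)/6$. The left side is $o(1)$ by (\ref{EquDiameter}), so $P(D_1)=o(1)$.

\smallskip
\textit{Step 4: conclusion.} The set $\{x\in A_i:h(x)\ge\rho_i\}$ has probability at least $1/20-o(1)$. By Step 3 it eventually contains a point $x_i$ with $d(x_i)<\rho/4$. Then
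\begin{align*}
1-2\gamma&\le P(B(x_1))+P(B(x_2))\\
&=1+d(x_1)+d(x_2)-h(x_1)-h(x_2)\le1-\rho/2 ,
\end{align*}
that is, $\rho\le4\gamma$.
\end{proof}

The second lemma shows that two such groups force some depth. Small depth requires many spikes in both groups, and on a finite grid these spikes must sometimes coincide.

\begin{lemma}
\label{LemCollision}
Let $p\ge4$, and let $P,P_1,P_2$ be laws on $\R^p$ with $P_1,P_2\le3P$ and $\delta=\Delta(P)\le1/48$. Suppose that independent vectors $X_1\sim P_1$ and $X_2\sim P_2$ satisfy $\Pr(\|X_1-X_2\|>1)\le\zeta$, where $0<\zeta\le2^{-10}$. Then
\begin{equation*}
\delta\ge\frac{1}{384\sqrt{\zeta p}}\ .
\end{equation*}
\end{lemma}

\begin{proof}
Let $y_i$ be the median of $P_i$ and let $H_i=\{x:P_{3-i}(B(x))>1/2\}$. Markov's inequality gives $P_i(H_i)\ge1-2\zeta$, and Lemma \ref{LemMedian} gives $H_i\subseteq B(y_{3-i})$. In particular $P_1(B(y_2))>1/2$, so $\|y_1-y_2\|\le1$ by the same lemma. Define
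\begin{equation*}
Z_i=\{j:|X_i(j)-y_i(j)|>1\}\quad\text{if }X_i\in H_i,\qquad Z_i=\emptyset\quad\text{otherwise.}
\end{equation*}

Suppose that $j\in Z_1\cap Z_2$ and, without loss of generality, that $y_1(j)\le y_2(j)$. Since $X_1(j)\ge y_2(j)-1\ge y_1(j)-1$, we must have $X_1(j)>y_1(j)+1$. Likewise $X_2(j)<y_2(j)-1\le y_1(j)$. So $X_1$ and $X_2$ are not close, and
\begin{equation}
\label{EquMeet}
\Pr(Z_1\cap Z_2\ne\emptyset)\le\zeta .
\end{equation}

Let $m=\lfloor12\delta p\rfloor+1$, so that $m\le p/2$. We claim that
\begin{equation}
\label{EquHit}
\Pr(Z_i\cap M\ne\emptyset)\ge1/8\qquad\text{whenever }|M|\ge m .
\end{equation}
If this fails, the vector $y$ equal to $y_i$ on $M$ and to $y_{3-i}$ elsewhere has $P_i(B(y))\ge7/8-2\zeta\ge3/4$. For $j\in M$, the parts of $B(y)$ on which $x(j)\ge y(j)$ and $x(j)\le y(j)$ then both have $P_i$-mass at least $1/4$. Thus $ld_{MHR}(y;P)\ge m/(12p)>\delta$, a contradiction.

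Put $r=\min(m,p/(2m))$. Given a set $V$ of fewer than $m$ indices, choose a uniform $m$-subset $M$ of its complement. Each index belongs to $M$ with probability at most $2m/p\le1/r$. Averaging (\ref{EquHit}) over $M$ gives
\begin{equation}
\label{EquDrift}
\E\min(r,|Z_2\setminus V|)\ge r/8 .
\end{equation}
Take independent copies of $Z_2$, independent also of $Z_1$. Let $V_n$ be the union of the first $n$ copies, and let $N$ be the first $n$ with $|V_n|\ge m$. We have
\begin{equation*}
\sum_{1\le n\le N}\min(r,|V_n\setminus V_{n-1}|)\le m+r\le2m .
\end{equation*}
Taking expectations and using (\ref{EquDrift}) conditionally on the past, we get $\E N\le16m/r$. By (\ref{EquHit}), a union bound, Wald's identity and (\ref{EquMeet}),
\begin{equation*}
1/8\le\Pr(Z_1\cap V_N\ne\emptyset)\le\zeta\,\E N .
\end{equation*}
Hence $128\,\zeta\ge\min(1,p/(2m^2))$. As $\zeta\le2^{-10}$, this forces $m\ge\sqrt{p/\zeta}/16\ge2$. The result follows from $12\delta p\ge m-1\ge m/2$.
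\end{proof}

\section{Proofs}
\label{SecProofs}

\begin{proof}[Proof of Proposition \ref{PropTwo}]
A lower curve has base values in $(-5/16,-3/16)$ and spikes in $(17/16,19/16)$. For an upper curve the signs are reversed. So curves from different groups are close unless their sets $S$ intersect, which has conditional probability at most $pq^2=k^2/p$. Regular curves from the same group are close, and these pairs have mass $2s^2$. If $s<1/2$, two spiked curves from the same group with the same set $S$ supply further close pairs of positive mass. If $s=1/2$, all pairs are close. This proves the claims on $K$.

Fix $y$. The law is symmetric under $x\mapsto-x$, so we may assume that $M=\{j:y(j)<0\}$ has $m\le p/2$ elements. A lower curve in $B(y)$ has $S\cap M=\emptyset$, and it satisfies $x(j)\ge y(j)$ only for $j\in M\cup S$. An upper curve in $B(y)$ has $S\subseteq M$. Adding the contributions of the upper regular, lower regular, upper spiked and lower spiked curves, we obtain
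\begin{equation*}
\EL(y;P_{s,k})\le s+s\frac mp+\frac12(1-q)^{p-m}+\frac12(1-q)^m\Bigl(\frac mp+q\Bigr).
\end{equation*}
Put $v=qm$, so that $m/p=v/k$, and note that $q\le1/k$. The last two terms add up to at most $\frac12\bigl(e^{-k/2}+(ve^{-v}+1)/k\bigr)\le2/k$. Thus the depth of $y$ is at most $s+sv/k+2/k$.

By the equality case of (\ref{EquSum}) and $p-m\ge m$, the depth is also at most $P_{s,k}(B(y))/2\le s+e^{-v}$. Finally,
\begin{equation*}
\min(sv/k,e^{-v})\le\sqrt{sve^{-v}/k}\le\sqrt{s/k},
\end{equation*}
which gives the bound on $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoFunctional}]
\textit{i.} We prove that every finite measure satisfies
\begin{equation}
\label{EquMantel}
K(\mu)\le\tfrac12|\mu|^2+2\Delta(\mu)^2 .
\end{equation}
By tightness and monotonicity of $\Delta$, we may assume that $\mu$ has compact support. Fix $\beta\in(1/2,1)$ and take $\nu$ from Lemma \ref{LemCore}. If $\nu\ne0$, Lemma \ref{LemMedian} shows that $y_\nu\in C(T)$ and that $B(y_\nu)$ carries $\nu$. Both $\EL(y_\nu;\nu)$ and $\HL(y_\nu;\nu)$ are then at least $|\nu|/2$. So $|\nu|\le2\Delta(\mu)$, which is also true if $\nu=0$. Therefore
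\begin{equation*}
K(\mu)-\beta|\mu|^2\le K(\nu)-\beta|\nu|^2\le(1-\beta)|\nu|^2\le4(1-\beta)\Delta(\mu)^2 .
\end{equation*}
Letting $\beta\downarrow1/2$ gives (\ref{EquMantel}).

\textit{ii.} The lower bound follows from part i. For the upper bound, fix $s$ with $\frac12\sqrt{(2\alpha-1)_+}<s<\frac12$, take $k=p^{1/4}$ and let $p\to\infty$. By Proposition \ref{PropTwo}, eventually $K(P_{s,k})>\alpha$, while $\Delta(P_{s,k})\le s+o(1)$. Apply Lemma \ref{LemCalibrate} and then Lemma \ref{LemEmbed}, which preserves distances. We obtain laws with the stated regularity, with $K=\alpha$ and $\tau_\alpha=1$, whose maximal depth is at most $s$ plus an arbitrarily small amount. Now let $s$ decrease to its lower limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMinority}]
\textit{i.} Continuity of the marginals gives $\Delta_1\le w/2$. No cross pair is close, so $K((1-w)P_0)\ge\alpha-w^2$. By (\ref{EquMantel}),
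\begin{equation*}
2\Delta_0^2\ge\alpha-w^2-\tfrac12(1-w)^2=\alpha-\alpha_w+\tfrac12w^2 .
\end{equation*}
Hence $\Delta_0>w/2$.

\textit{ii.} Put $\alpha'=(\alpha-w^2)/(1-w)^2$. The assumptions give $0<\alpha'<1$ and $(1-w)g(\alpha')<w/2$. The preceding proof provides a law $P_0$ with bounded support and continuous marginals such that $K(P_0)=\alpha'$, $\tau_{\alpha'}(P_0)=1$ and $(1-w)\Delta(P_0)<w/2$. Let $P_1$ be the law of a constant curve whose level is uniform on $[L,L+1]$. For all large $L$ the mixture has $K(P)=(1-w)^2\alpha'+w^2=\alpha$, and $K(P,\tau')<\alpha$ for $\tau'<1$. Thus $\tau_\alpha(P)=1$, the minority is isolated, and $\Delta_1=w/2>\Delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoCenterpoint}]
\textit{i.} Assume $z=0$ and put $\delta=\Delta(P)$. A \textit{cell of order $m$} is obtained from $[-1,1]^p$ by choosing a set $M$ of $m$ coordinates and restricting each of them to $[-1,0]$ or to $[0,1]$. Let $f_m$ be the largest probability of a cell of order $m$, and put $f_{p+1}=0$.

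Take a cell $F$ attaining $f_m$, and let $\nu$ be the restriction of $P$ to $F$. For $j\in M$ let $[l(j),u(j)]$ be the chosen interval, and for $j\notin M$ put $l(j)=u(j)=0$. Every point of $F$ is close to $l$ and to $u$, and
\begin{equation*}
\EL(l;\nu)=f_m-\frac1p\sum_{j\notin M}P(F\cap\{x(j)<0\})\ge f_m-\Bigl(1-\frac mp\Bigr)f_{m+1}.
\end{equation*}
The same lower bound holds for $\HL(u;\nu)$. Lemma \ref{LemSlide} yields
\begin{equation*}
f_m\le\max\Bigl(2\delta,\ \delta+\Bigl(1-\frac mp\Bigr)f_{m+1}\Bigr),\qquad 0\le m\le p .
\end{equation*}

Let $h=\lceil p/2\rceil$. Backward induction gives $f_m\le2\delta$ for $m\ge h$. Define $v_h=2$ and $v_m=1+(1-m/p)v_{m+1}$ for $m<h$. All these numbers are at least $2$, so $f_m\le v_m\delta$ for $m\le h$. Moreover,
\begin{equation*}
v_0=\sum_{m<h}a_m+2a_h\le b_p+a_h,\qquad a_h\le e^{-h(h-1)/(2p)}\le e^{-(p-2)/8}.
\end{equation*}
Since $f_0=P(B(0))$, the claim follows.

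\textit{ii.} Let $P$ be the law of Section \ref{SecOne}, and write $(n)_k=n(n-1)\cdots(n-k+1)$. For a set $M$ of $m$ indices, the probability that $S\cap M=\emptyset$ is
\begin{equation*}
\varphi_m=\sum_{k=0}^{p-m}\frac{a_k}{b_p}\,\frac{(p-m)_k}{(p)_k}=\frac1{b_p}\sum_{k=0}^{p-m}\frac{(p-m)_k}{p^k}.
\end{equation*}
With $\varphi_{p+1}=0$, this gives $\varphi_m=1/b_p+(1-m/p)\varphi_{m+1}$ for $0\le m\le p$.

Given $y$, take $M=\{j:y(j)\le-1/2\}$ and $m=|M|$. If $X\in B(y)$, then $S\cap M=\emptyset$. Also $X(j)<y(j)$ for every $j\notin M\cup S$. Hence
\begin{equation*}
\EL(y;P)\le\frac1p\E\bigl[\ind(S\cap M=\emptyset)\,|M\cup S|\bigr]=\varphi_m-\Bigl(1-\frac mp\Bigr)\varphi_{m+1}=\frac1{b_p}
\end{equation*}
for every $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoPhase}]
Put $\eta=(1-2\alpha)_+$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

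\textit{Upper bound.} By Lemma \ref{LemCalibrate} it suffices to find an absolutely continuous law with bounded support, $K>\alpha$ and $\Delta\le C\,G_p(\alpha)$. We use Proposition \ref{PropTwo} in three cases.

If $\alpha\ge1/4$ and $\eta\le p^{-1/2}$, take $k=p^{1/4}$ and
\begin{equation*}
s=\tfrac12\min\Bigl(1,\sqrt{(2\alpha-1)_++p^{-1/2}}\Bigr).
\end{equation*}
Then $K(P_{s,k})>\alpha$ and $\Delta(P_{s,k})\le2s+3/k\le C\,G_p(\alpha)$.

If $\alpha\ge1/4$ and $\eta>p^{-1/2}$, take $s=0$ and $k=\sqrt{\eta p}$. Then $K(P_{s,k})>\alpha$ and $\Delta(P_{s,k})\le2/\sqrt{\eta p}\le C\,G_p(\alpha)$.

If $\alpha<1/4$, take $s=0$ and $k=\sqrt{p/2}$, so that $K(P_{s,k})>1/4$. Form an equal mixture of $L=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ translates of this law, with supports more than $2$ apart. It has $K>1/(4L)\ge\alpha$ and $\Delta\le2/(kL)\le C\alpha/\sqrt p\le C\,G_p(\alpha)$.

\textit{Lower bound.} Let $K(P)\ge\alpha$ and $\delta=\Delta(P)$. In view of Theorem \ref{TeoFunctional}.i, it remains to prove
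\begin{equation}
\label{EquGoal}
\delta\ge\frac{c\,\alpha}{\sqrt{\eta p+\sqrt p}}\ .
\end{equation}
Some unit ball has probability at least $\alpha$, so Theorem \ref{TeoCenterpoint}.i gives
\begin{equation}
\label{EquBasic}
\delta\ge c\,\alpha/\sqrt p .
\end{equation}
This settles $p\le3$. Let $p\ge4$, put $\gamma=\eta+4\delta^2>0$, and let $\varepsilon_1=\min(\varepsilon_0,2^{-10}/36)$. We claim that
\begin{equation}
\label{EquKey}
\delta^2\gamma\,p\ge c\,\alpha^2 .
\end{equation}
If $\gamma>\varepsilon_1^2$, this follows from (\ref{EquBasic}).

Otherwise $\gamma\le\varepsilon_1$ and $2\delta\le\varepsilon_1$. Take $\nu\le P$ from Lemma \ref{LemCore} with $\beta=1/2-\gamma$. Using $K(P)\ge(1-\eta)/2$ and applying (\ref{EquMantel}) to $\nu$, we get
\begin{equation*}
\gamma-\eta/2\le K(P)-\beta\le K(\nu)-\beta|\nu|^2\le\gamma|\nu|^2+2\delta^2 .
\end{equation*}
Thus $|\nu|^2\ge1/2$. The law $P'=\nu/|\nu|$ has $\Delta(P')\le2\delta\le\varepsilon_1$, and $P'(B(x))\ge1/2-\gamma$ for $P'$-almost every $x$. Lemma \ref{LemStability} provides sets $F_1,F_2$. The law $P'$ and the conditional laws $P_i=P'(\cdot\mid F_i)$ satisfy the assumptions of Lemma \ref{LemCollision} with $\zeta=36\gamma$. Hence $2\delta\ge\Delta(P')\ge c/\sqrt{\gamma p}$, and (\ref{EquKey}) holds in this case too.

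By (\ref{EquKey}) and the definition of $\gamma$, either $\delta^2\eta p\ge c\,\alpha^2$ or $\delta^4p\ge c\,\alpha^2\ge c\,\alpha^4$. Each alternative implies (\ref{EquGoal}).
\end{proof}

\end{document}
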